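\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vecx}{\bm{x}}
\newcommand{\vecy}{\bm{y}}
\newcommand{\vecz}{\bm{z}}
\newcommand{\vech}{\bm{h}}

\title{Explicit sparse recovery in the $\ell_1$-norm by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em approximate sparse recovery}, one is shown a short sketch $A\vecx$ of a nearly sparse vector $\vecx\in\R^n$ and must output a vector close to $\vecx$. For every constant $\delta$, Bhattacharyya and Nair gave an explicit binary matrix $A$, with $O(\sqrt{\delta}\log(1/\delta)\cdot n)$ rows and $O(\log(1/\delta))$ ones per column, for which $\ell_1$-minimization solves this problem at sparsity $\delta n$.

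We give a simpler proof of their theorem. We count the ones in a submatrix of $A$ in two ways, and integrate over the level sets of $\vecx$. There is no iterative decomposition of the support, and no null space or restricted isometry theorem is needed for any auxiliary matrix. The only result we quote is the existence of explicit bounded-degree graphs with a constant spectral gap.
\end{abstract}

\section{Introduction}

\subsection{Background}

A matrix $A\in\R^{m\times n}$ with $m<n$ has a kernel, so the {\em sketch} $A\vecx$ cannot determine an arbitrary vector $\vecx$. It can nevertheless determine every sparse one. This fact underlies compressive sensing and many algorithms for data streams and group testing. In these applications one would like $A$ to be binary, to have few ones in each column, and to be {\em explicit}, that is, computable deterministically in time polynomial in $n$.

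A vector is {\em $s$-sparse} if at most $s$ of its entries are nonzero. Write $\sigma_s(\vecx)$ for the $\ell_1$-distance from $\vecx$ to the set of $s$-sparse vectors.

\begin{definition}[Approximate Sparse Recovery]
In the {\em $(C_1,C_2)$-approximate sparse recovery problem for $A$ with sparsity $s$, noise $\eta$ and $\ell_1/\ell_1$-guarantee}, the input is a vector $\vecy$ such that $\|\vecy-A\vecx\|_1\le\eta$ for an unknown $\vecx\in\R^n$. The output must be a vector $\vecz$ with
\[
\|\vecz-\vecx\|_1\le C_1\,\sigma_s(\vecx)+C_2\,\eta .
\]
\end{definition}

The recovery algorithm throughout is {\em $\ell_1$-minimization}, which is a linear program:\footnote{In \cite{BN14} both noise constraints are strict. We use weak ones so that the minimum is attained and $\eta=0$ makes sense. The proof uses only that $\vecx$ and $\vecz$ are feasible and that $\|\vecz\|_1\le\|\vecx\|_1$, so it covers either convention.}
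\begin{equation}\tag{P1}\label{eq:l1}
\min\|\vecz\|_1\qquad\text{subject to}\qquad\|\vecy-A\vecz\|_1\le\eta .
\end{equation}

\subsection{Our result}

The table lists binary matrices for which \eqref{eq:l1} gives an $\ell_1/\ell_1$-guarantee at sparsity $\delta n$, for constant $\delta$. Absolute constants are suppressed. The expander parameters in the second and fourth rows are taken from \cite[Remark 19]{Gol23}.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Sketch length & Ones per column & Explicit\\
\hline
\cite{BGIKS08} & $\delta\log(1/\delta)\cdot n$ & $\log(1/\delta)$ & no\\
\cite{CRVW02} with \cite{BGIKS08} & $\delta\log^2(1/\delta)\cdot n$ & $\log^2(1/\delta)$ & yes\\
\cite{BN14} & $\sqrt\delta\log(1/\delta)\cdot n$ & $\log(1/\delta)$ & yes\\
\cite{Gol23} with \cite{BGIKS08} & $\sqrt\delta\log(1/\delta)\cdot n$ & $\log(1/\delta)$ & yes\\
\hline
\end{tabular}
\end{center}

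We give a new proof of the theorem of Bhattacharyya and Nair \cite{BN14}, in the following form.\footnote{They write $\log(1/\delta)$ without rounding up. For $\delta\le1/2$ the rounding costs at most a factor of $2$. As $\delta\to1$ it has to be understood, since recovery forbids zero columns and so $A$ has at least $n$ nonzero entries.}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ be a constant and let $\ell=\lceil\log_2(1/\delta)\rceil$. For every sufficiently large $n$ there is an explicit matrix $A\in\{0,1\}^{m\times n}$ such that:
\begin{itemize}
\item $m\le c\sqrt\delta\,\ell\, n$, where $c$ is an absolute constant.
\item Every column of $A$ has $32\ell$ ones.
\item For every $\eta\ge0$, the program \eqref{eq:l1} solves the $(4,1)$-approximate sparse recovery problem for $A$ with sparsity $\delta n$, noise $\eta$ and $\ell_1/\ell_1$-guarantee.
\end{itemize}
\end{theorem}

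\subsection{Relation to Coding Theory and Expander Graphs}

We know of two earlier routes to these parameters. They correspond to the two kinds of expander codes of Sipser and Spielman \cite{SS96}.

The first goes through {\em vertex expanders}. Berinde et al.\ \cite{BGIKS08} show that the adjacency matrix of a lossless expander is a restricted isometry in $\ell_1$. They then deduce a null space property by cutting the tail of the vector into blocks. Golowich \cite{Gol23} builds explicit lossless expanders with the required parameters, by composing a constant-size lossless expander with a graph obtained from high-dimensional expanders or unbalanced bipartite Ramanujan graphs. Cohen, Roth and Ta-Shma \cite{CRT23} found a similar construction independently.

The second, taken in \cite{BN14}, uses {\em Tanner codes} \cite{Tan81} over the reals, following \cite{GLR10,GLW08}. The coordinates are the edges of a near-Ramanujan graph, and each vertex measures its edges with a small inner matrix. The proof takes as given a sparse inner matrix with the robust null space property, which is supplied by random vertex expanders and the analysis of \cite{BGIKS08}. It then splits a set of edges into layers by Z\'emor's alternating process \cite{Zem01}, proves that the process terminates, and adds up the inner inequalities layer by layer.

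We keep the Tanner construction and replace the analysis. Each vertex simply marks its $k$ largest edges, and we keep those of its rows that contain an edge it marked. For each level set of $\vecx$, we count the ones lying in these rows and in the columns of the level set. The mixing lemma bounds this count from below, and the absence of dense submatrices in the inner matrix bounds it from above. Integrating over the levels gives the null space property of $A$ directly. This one step does the work of the restricted isometry theorem, the block decomposition and the layering.

Several ingredients are borrowed. Comparing the largest entry of a row with the sum of the others, in the rows adjacent to the largest coordinates, comes from \cite[Lemmas 9 and 16]{BGIKS08}. Their argument with sorted prefixes is a discrete form of the standard integration over level sets. The division into heavy and light vertices in Lemma~\ref{lem:count} appears in \cite{Zem01,GLR10,Gol23}. That lemma also follows from the orientations of bounded in-degree used for LP decoding by Feldman and Stein \cite{FS05} and Skachek \cite[Lemma 6.1]{Ska09}, but we need only the inequality and prove it directly. What we add is the observation that the marking rule, together with a density condition that allows any number of columns, reduces the whole analysis to one double count.

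\subsection{On sparser matrices}

The double count uses very little about the graph. If edges are replaced by walks of length two, it gives $O(\sqrt\delta\cdot n)$ rows with an absolute constant number of ones per column, which removes both logarithms from Theorem~\ref{thm:main}. We show this in Remark~\ref{rem:walks}, on which nothing else depends.

\section{Preliminaries}

\subsection{Basic notions}

For $\vecx\in\R^n$ and $I\subseteq[n]=\{1,\dots,n\}$, let $\vecx_I$ be the vector of entries indexed by $I$. The {\em level sets} of $\vecx$ are $T_\theta=\{i:|x_i|>\theta\}$ for $\theta\ge0$. Since $i\in T_\theta$ exactly when $\theta<|x_i|$,
\begin{equation}\label{eq:levels}
\int_0^\infty|I\cap T_\theta|\,d\theta=\|\vecx_I\|_1,
\qquad
\int_0^\infty\mathbf 1[I\cap T_\theta\ne\emptyset]\,d\theta=\|\vecx_I\|_\infty .
\end{equation}

We allow loops and parallel edges, and identify a graph with its adjacency matrix.

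\begin{definition}[Spectral expanders]
An {\em $(N,d,\lambda)$-expander} is a symmetric $N\times N$ matrix $G$ of nonnegative integers, with all row sums equal to $d$, such that $G-\frac dNJ$ has operator norm at most $\lambda$. Here $J$ is the all-ones matrix.
\end{definition}

The one result that we quote concerns the graphs of Margulis, as analyzed by Gabber and Galil.

\begin{theorem}[{see \cite[Theorem 8.2]{HLW06}}]\label{thm:margulis}
For every perfect square $N$ there is an explicit $(N,8,5\sqrt2)$-expander.
\end{theorem}

Given a constant $\mu\in(0,1)$, take the $j$th power of this matrix, where $j$ is least with $(5\sqrt2/8)^j\le\mu$. For every square $N$, this is an explicit $(N,d,\mu d)$-expander. Its degree $d=8^j$ depends only on $\mu$, and $\mu d\ge1$.

The {\em double cover} of $G$ is the bipartite graph on two copies $L,R$ of $[N]$ with $G_{uv}$ edges between $u\in L$ and $v\in R$. It is $d$-regular and has $dN$ edges. The number of edges between $U\subseteq L$ and $U'\subseteq R$ is $\mathbf 1_U^{\mathsf T}G\mathbf 1_{U'}$. Writing $G=\frac dNJ+(G-\frac dNJ)$ therefore gives the {\em expander mixing lemma}:
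\begin{equation}\label{eq:mix}
|E(U,U')|\le\frac{d\,|U||U'|}{N}+\lambda\sqrt{|U||U'|}.
\end{equation}

\subsection{Tanner Measurements}

Label the edges of the double cover by $[dN]$. Let $\Gamma(v)$ be the set of edges at the vertex $v$, and for a set $T$ of edges let $\deg(v,T)=|\Gamma(v)\cap T|$.

\begin{definition}
For an {\em inner matrix} $\cC_0\in\{0,1\}^{M\times d}$, the {\em Tanner measurement matrix of $G$ and $\cC_0$} is the binary $2NM\times dN$ matrix $A$ of the map
$\vecx\mapsto(\cC_0\,\vecx_{\Gamma(v)})_{v\in L\cup R}$.
\end{definition}

Thus each vertex $v$ owns $M$ rows of $A$. These rows form a copy of $\cC_0$ on the columns $\Gamma(v)$ and vanish elsewhere.

\subsection{Robust Null Space Property}

We use the usual criterion for the success of \eqref{eq:l1}, normalized with $\|\vecx\|_1$ on the right-hand side. The lemma below is standard \cite[Theorem 4.19]{FR13}.

\begin{definition}
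A matrix $A\in\R^{m\times n}$ has the {\em robust null space property of order $s$} with constants $\alpha\in(0,1/2)$ and $\tau>0$ if
\[
\|\vecx_S\|_1\le\alpha\|\vecx\|_1+\tau\|A\vecx\|_1
\qquad\text{whenever $\vecx\in\R^n$ and $|S|\le s$.}
\]
\end{definition}

\begin{lemma}\label{lem:recover}
If $A$ has this property, then for every $\eta\ge0$ the program \eqref{eq:l1} solves the $\bigl(\frac2{1-2\alpha},\frac{4\tau}{1-2\alpha}\bigr)$-approximate sparse recovery problem for $A$ with sparsity $s$ and noise $\eta$.
\end{lemma}

\begin{proof}
Let $\vecz=\vecx+\vech$ be a minimizer, so that $\|A\vech\|_1\le2\eta$. Let $S$ index the $\lfloor s\rfloor$ entries of $\vecx$ of largest magnitude, and let $\bar S$ be its complement. Since $\vecx$ is feasible,
\[
\|\vecx\|_1\ge\|\vecx+\vech\|_1\ge\|\vecx_S\|_1-\|\vech_S\|_1+\|\vech_{\bar S}\|_1-\|\vecx_{\bar S}\|_1 .
\]
Hence $\|\vech\|_1\le2\|\vecx_{\bar S}\|_1+2\|\vech_S\|_1\le2\sigma_s(\vecx)+2\alpha\|\vech\|_1+4\tau\eta$, and the claim follows.
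\end{proof}

\section{Proof of Main Result}

All we ask of the inner matrix is that it have equal column weights and no dense submatrix with few rows. A routine union bound provides this. We make no attempt to optimize constants.

\begin{lemma}\label{lem:inner}
Let $k\le d$ and $\ell$ be positive integers, let $D=16\ell$, and let $M\ge2^{50}Dk\,(d/k)^{1/\ell}$ be an integer. There is a matrix $\cC_0\in\{0,1\}^{M\times d}$ with $D$ ones in each column such that
\begin{equation}\tag{$*$}\label{eq:sparse}
\text{every submatrix with $w\le Dk$ rows and any number $t$ of columns has at most $w+\ell t$ ones.}
\end{equation}
\end{lemma}

\begin{proof}
Independently for each column, draw the positions of its $D$ ones uniformly without replacement. Suppose a given $w\times t$ submatrix violates \eqref{eq:sparse}. Then $1\le w\le Dt$, and some $w+\ell t$ of the $Dt$ draws for its columns land in its rows. This has probability at most $2^{Dt}(w/M)^{w+\ell t}$. So the probability of a violation of size $w\times t$ is at most
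\[
\Bigl(\frac{\ee d}{t}\Bigr)^{t}\Bigl(\frac{\ee M}{w}\Bigr)^{w}2^{Dt}\Bigl(\frac wM\Bigr)^{w+\ell t}
\le\Bigl[\frac{\ee d}{t}\,(2\ee)^{D}\Bigl(\frac wM\Bigr)^{\ell}\Bigr]^{t}.
\]
As $w\le Dk$ and $w\le Dt$, we have $(\frac{w}{Dk})^\ell\le\frac w{Dk}\le\frac tk$, and hence $(w/M)^\ell\le2^{-50\ell}\,t/d$. Since $\ee(2\ee)^{16}<2^{41}$, the bracket is at most $2^{-9\ell}$. The total failure probability is therefore at most $\sum_{t\ge1}16\ell t\,2^{-9\ell t}<1$.
\end{proof}

Theorem~\ref{thm:main} will follow by choosing the parameters in the next statement.

\begin{theorem}\label{thm:nsp}
Let $\cC_0$ be as in Lemma~\ref{lem:inner}, and let $G$ be an $(N,d,\lambda)$-expander with $\lambda\le k$. Then the Tanner measurement matrix $A$ of $G$ and $\cC_0$ has the robust null space property of order $s=k^2N/d$, with $\alpha=1/4$ and $\tau=1/D$.
\end{theorem}

The expansion of $G$ enters only through the following inequality.

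\begin{lemma}\label{lem:count}
Every set $T$ of at most $s$ edges satisfies
$|T|\le\sum_{v\in L\cup R}\min\{k,\deg(v,T)\}$.
\end{lemma}

\begin{proof}
Call $v$ {\em heavy} if $\deg(v,T)>k$ and {\em light} otherwise. The sets $U\subseteq L$ and $U'\subseteq R$ of heavy vertices each have size at most $s/k=kN/d$. By \eqref{eq:mix},
\[
|E(U,U')|\le(k+\lambda)\sqrt{|U||U'|}\le k\,(|U|+|U'|),
\]
which is the contribution of the heavy vertices to the sum. Every edge of $T$ outside $E(U,U')$ has a light endpoint and is counted there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nsp}]
Fix $\vecx\in\R^{dN}$ and a set $S$ of at most $s$ edges. Let each vertex $v$ {\em mark} the $k$ edges $i\in\Gamma(v)$ with the largest $|x_i|$, breaking ties arbitrarily. Let $W_v$ consist of the rows owned by $v$ that have a one in some column marked by $v$, so that $|W_v|\le Dk$. Let $W$ be the union of the disjoint sets $W_v$, and let $I_r$ be the support of row $r$. For each level set $T_\theta$ of $\vecx$, put
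\[
a(\theta)=\sum_{r\in W}|I_r\cap T_\theta|,
\qquad
b(\theta)=\sum_{r\in W}\mathbf 1[I_r\cap T_\theta\ne\emptyset].
\]
These count the ones and the nonzero rows of the $W\times T_\theta$ submatrix of $A$.

We first bound $a(\theta)$ from below. Since $v$ marks its largest edges, it marks exactly $\min\{k,\deg(v,T_\theta)\}$ edges of $T_\theta$. Each of these has $D$ ones in the rows $W_v$. So Lemma~\ref{lem:count}, applied to $S\cap T_\theta$, gives
\[
a(\theta)\ge D\sum_v\min\{k,\deg(v,T_\theta)\}\ge D\,|S\cap T_\theta| .
\]
For an upper bound, apply \eqref{eq:sparse} at each $v$ to the columns $\Gamma(v)\cap T_\theta$ and to those rows of $W_v$ whose support meets $T_\theta$. Summing over $v$,
\[
a(\theta)\le b(\theta)+\ell\sum_v\deg(v,T_\theta)=b(\theta)+2\ell\,|T_\theta| .
\]
Since $a=(2b-a)+2(a-b)$, the two bounds combine to
\[
D\,|S\cap T_\theta|\le2b(\theta)-a(\theta)+4\ell\,|T_\theta| .
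\]
Now integrate over $\theta$, using \eqref{eq:levels}:
\[
D\,\|\vecx_S\|_1\le\sum_{r\in W}\bigl(2\|\vecx_{I_r}\|_\infty-\|\vecx_{I_r}\|_1\bigr)+4\ell\,\|\vecx\|_1 .
\]
The term for row $r$ is the largest magnitude in $\vecx_{I_r}$ minus the sum of the others. By the triangle inequality it is at most $|\sum_{i\in I_r}x_i|=|(A\vecx)_r|$. Hence $D\|\vecx_S\|_1\le\|A\vecx\|_1+4\ell\|\vecx\|_1$, and we divide by $D=16\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the expanders described after Theorem~\ref{thm:margulis} with $\mu=\sqrt\delta$, and let $d$ be their degree. For $n\ge d$, let $G$ be the one on $N=\lceil\sqrt{n/d}\,\rceil^2$ vertices, so that $n\le dN\le4n$. Put $k=\lceil\sqrt\delta\,d\rceil\le d$. Then $\lambda\le k\le2\sqrt\delta\,d$ and $d/k\le2^\ell$, so Lemma~\ref{lem:inner} applies with $M=2^{51}Dk$. The size of $\cC_0$ depends only on $\delta$, and \eqref{eq:sparse} is a finite condition. Exhaustive search therefore finds $\cC_0$ in time independent of $n$.

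By Theorem~\ref{thm:nsp}, the Tanner measurement matrix of $G$ and $\cC_0$ has the robust null space property of order $k^2N/d\ge\delta dN\ge\delta n$. Let $A$ consist of its first $n$ columns. Then $A$ inherits the property, as one sees by padding vectors with zeros. It is explicit, it has $2D=32\ell$ ones in each column, and its number of rows is
\[
2NM=2^{56}\,\ell kN\le2^{59}\sqrt\delta\,\ell\,n .
\]
Finally, Lemma~\ref{lem:recover} gives recovery with $C_1=4$ and $C_2=8/D\le1$.
\end{proof}

\begin{remark}[Removing the logarithms]\label{rem:walks}
Assume $\delta\le1/8$, since otherwise the identity matrix will do. Take $\mu=\delta^{1/3}$ and an $(N,d,\mu d)$-expander $G$ with $\mu d\ge1$, and put $k=\lceil2\mu^2d^2\rceil\le d^2$. Let the coordinates be the $Nd^2$ walks of length two in $G$. For $j\in\{1,2,3\}$ and $v\in[N]$, the $d^2$ walks whose $j$th vertex is $v$ form a block. Measure each block with an inner matrix having $d^2$ columns.

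Let $T$ be a set of at most $\delta Nd^2$ walks, and let $U_j$ be the set of $v$ for which block $(j,v)$ contains more than $k$ walks of $T$. Then $|U_j|\le\mu N$, so the $U_j\times U_{j+1}$ submatrix of $G=\frac dNJ+(G-\frac dNJ)$ has operator norm at most $2\mu d$. The number of walks through $U_1,U_2,U_3$ is thus at most $(2\mu d)^2\sqrt{|U_1||U_3|}\le k(|U_1|+|U_3|)$. Every other walk of $T$ lies in a light block. So Lemma~\ref{lem:count} holds with $s=\delta Nd^2$ and with blocks in place of vertices.

Each coordinate now lies in three blocks, so the proof of Theorem~\ref{thm:nsp} applies with $3\ell|T_\theta|$ in place of $2\ell|T_\theta|$ and gives $\alpha=3/8$. Choose $\ell=4$ in Lemma~\ref{lem:inner}, with $M=O(k^{3/4}d^{1/2})=O(\sqrt\delta\,d^2)$. Take a square $N$ with $n\le Nd^2\le4n$ and keep $n$ columns. The resulting explicit matrix has $3NM=O(\sqrt\delta\,n)$ rows and $192$ ones per column, and \eqref{eq:l1} achieves $(8,1)$-approximate recovery at sparsity $\delta n$.
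\end{remark}

\end{document}
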